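# Certifying the Threshold for Multivariate Heavy-Tailed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The angular measure of a regularly varying vector is estimated from the observations above a threshold, and a threshold is often accepted when a test finds no dependence between radius and angle. We ask when the data can certify that the resulting error is small. For iid observations in $\mathbb R^d$ with a continuous radial distribution, we construct a Wasserstein confidence ball for the angular distribution at a prescribed extreme level. It is valid in finite samples with no further assumption. Its worst-case expected radius is optimal, up to logarithmic factors, under every monotone bound on the bias. For the limiting angular measure, suppose that the bias at exceedance probability $u$ is at most $Lu^\beta$, and that only $L$ and a lower bound $\beta_0<\beta$ are known. We prove that an honest ball can attain the minimax estimation rate, up to logarithmic factors, if and only if
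$$d\ge4,\qquad \beta\ge\frac{d-2}{d-1},\qquad \frac1{\beta_0}-\frac1\beta\le\min\Big\{d-3,\frac{d-1}2\Big\}.$$
No logarithm is lost when the last two inequalities are strict. For the maximum norm we also give a version for unknown margins, over a smaller range of levels.

**Keywords:** adaptive confidence sets, angular measure, multivariate regular variation, threshold selection, Wasserstein distance.

## 1 Introduction

Extremal dependence in a heavy-tailed vector $\mathbf X\in\mathbb R^d$ is usually described in the polar coordinates $(R,\Theta)=(\|\mathbf X\|,\mathbf X/\|\mathbf X\|)$. The standard model, multivariate regular variation, requires that

(a) the function $r\mapsto\mathbb P(R>r)$ is regularly varying with negative index;

(b) the law of $\Theta$ given $R>r$ has a weak limit $S$ as $r\to\infty$.

One estimates the angular measure $S$ from the angles of the $k$ largest observations. The sampling error of this estimate can be bounded in terms of $k$. Its bias depends on the unknown speed of convergence in (b).

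Wan and Davis (2019) proposed to choose the threshold by testing the independence of $R$ and $\Theta$ among the exceedances, using distance covariance. Einmahl, Yang and Zhou (2021) based a test of regular variation on the same property. A failure to reject, however, is not a bound on the bias. The concentration inequalities of Clémençon et al. (2023) leave the bias as a separate term. Zhang et al. (2023) obtained Wasserstein estimation rates for linear factor models.

More is known in one dimension; see the review by Belzile and Davison (2026). Boucheron and Thomas (2015) and Lederer, Sabourin and Taheri (2025) gave adaptive thresholds for the tail index. Carpentier and Kim (2014) showed that honest confidence intervals cannot adapt over second-order Pareto classes unless some distributions are excluded. See [1] for recent work on honest sets for the tail index.

In this paper we show that the angular measure behaves differently once $d\ge4$. Suppose that the Wasserstein bias at exceedance probability $u$ is at most $Lu^\beta$. A rate-optimal threshold then keeps some number $k_n$ of observations, and the error is of order $e_n=k_n^{-1/(d-1)}$.

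If $\beta>(d-2)/(d-1)$, a ball of expected radius $O(e_n)$ can be guaranteed to cover the angular distribution at a far higher level. That level is exceeded by only about $k_n^{2/3}$ observations when $d=4$, and $\sqrt{k_n}$ when $d\ge5$, up to a logarithmic factor for $d=5$. The coverage holds for every iid sample with a continuous radial distribution, and these exponents cannot be improved. If $d\le3$ or $\beta<(d-2)/(d-1)$, no gain by a power of $n$ is possible.

These statements follow from a formula for the optimal radius under an arbitrary monotone bias bound. We also determine, up to logarithmic factors, the optimal radius of honest balls for $S$ itself. To our knowledge, neither was previously known.

Several ideas in the proofs come from earlier work. Confidence balls obtained by estimating the loss on a second sample are due to Juditsky and Lambert-Lacroix (2003) and Robins and van der Vaart (2006). Deo and Randrianarisoa (2023) studied Wasserstein balls that adapt to the smoothness of a density; in that problem low dimension is the favourable case. We use the multiscale approach to Wasserstein testing of Do Ba et al. (2011), a variant of the method of Lepski (1990), and data-dependent weights related to the flattening of Diakonikolas and Kane (2016). The lower bounds use the coincidence argument of Paninski (2008) and moment matching as in Lepski, Nemirovski and Spokoiny (1999). They are close in spirit to those for tolerant testing (Canonne et al., 2022; Kania et al., 2025) and for estimating Wasserstein distances (Niles-Weed and Rigollet, 2022). The main difficulty here is that no reference distribution is given. It must be learned from nested samples whose bias grows with their size.

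Section 2 sets up the problem and Section 3 collects facts about the Wasserstein distance. The results are stated in Section 4. Section 5 describes the procedure and Section 6 gives examples. A discussion follows, and the proofs are in the appendices.

## 2 Multivariate regular variation and problem set-up

For background on regular variation see Resnick (2007). Fix $d\ge2$ and a norm on $\mathbb R^d$ with unit sphere $\mathbb S$. Let $\mathcal P$ be the set of all laws on $\mathbb R^d\setminus\{0\}$ for which the distribution function $F_R$ of $R$ is continuous. Then $U=1-F_R(R)$ is uniform, and we put
$$S_u=\mathbb P(\Theta\in\cdot\mid U\le u),\qquad 0<u\le1 .$$

Let $W$ be the Wasserstein distance defined in Section 3. For a nondecreasing function $B:(0,1]\to[0,\infty)$, let $\mathcal P(B)$ consist of the regularly varying laws in $\mathcal P$ such that
$$W(S_u,S)\le B(u),\qquad 0<u\le1 .$$
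We fix $L>0$ and write $\mathcal P_\beta$ when $B(u)=Lu^\beta$. No density or smoothness is assumed.

We observe $2n$ iid vectors, $n\ge2$, split into a training half and a validation half. For $1\le k<n$, let $\hat S_k$ be the empirical measure of the angles of the $k$ largest training observations. Let $v_k$ be the $(k+1)$th smallest training value of $U$, and put $\mu_k=S_{v_k}$. Then $v_k$ has the Beta$(k+1,n-k)$ law. Given $v_k$, the measure $\hat S_k$ is the empirical measure of $k$ iid draws from $\mu_k$.

A *ball* is a pair of statistics $(\tilde S,\tilde r)$, possibly randomized. It covers $\nu$ if $W(\tilde S,\nu)\le\tilde r$. Fix $\gamma\in(0,1/4]$. For an integer $1\le m<n$, define
$$\mathcal R_n(m,B)=\inf\ \sup_{\mathcal P(B)}\mathbb E\,\tilde r,$$
where the infimum is over balls that cover $S_{m/n}$ with probability at least $1-\gamma$ under **every** law in $\mathcal P$. Thus $B$ is used only to assess the size of a ball, and plays no part in its validity.

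To cover $S$ itself, some prior bound on the bias is needed. Fix $\beta_0>0$, and call a ball *honest* if it covers $S$ with probability at least $1-\gamma$ under every law in $\mathcal P_{\beta_0}$. For $\beta\ge\beta_0$, define
$$\mathcal H_n(\beta_0,\beta)=\inf_{\text{honest}}\ \sup_{\mathcal P_\beta}\mathbb E\,\tilde r .$$

The letters $c,C$ denote positive constants. They may depend on the dimension, the norm, the metric, $\gamma$, $L$ and fixed exponents such as $\beta_0$ and $\beta$. They do not depend on $n$, $m$ or a general $B$.

## 3 Wasserstein distance

Write $|\cdot|$ for the maximum norm and fix $s\in(0,1]$. For probability measures on $\mathbb S$, let
$$W(\mu,\nu)=\inf\{\mathbb E|Y-Y'|^s:\ Y\sim\mu,\ Y'\sim\nu\}.$$
The usual distance, used in the abstract and the introduction, has $s=1$. The results depend on $d$ and $s$ through
$$D=\frac{d-1}{s},\qquad \beta_c=1-\frac1D,\qquad \omega=\max\Big\{2,\frac D2\Big\}.$$

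Let $\xi$ be uniform on $[0,1]^d$ and independent of the data. For $j\ge0$, let $\mathcal D_j$ be the partition of $\mathbb S$ by the cubes $\xi+2^{-j}(z+[0,1)^d)$, $z\in\mathbb Z^d$. Put
$$h_j=2^{-sj},\qquad N_j=2^{(d-1)j}=h_j^{-D},\qquad \|\mu\|_j=\sum_{Q\in\mathcal D_j}|\mu(Q)| .$$
Since $\mathbb S$ is bi-Lipschitz equivalent to a Euclidean sphere, we can fix $K\ge\max\{2,(\operatorname{diam}\mathbb S)^s\}$ with two properties. The partition $\mathcal D_j$ has at most $KN_j$ cells, and each cell of $\mathcal D_{j-t}$ contains at most $KN_t$ cells of $\mathcal D_j$.

The following inequalities are standard; see Weed and Bach (2019) and Indyk and Thaper (2003):
$$W(\mu,\nu)\le K\sum_{j\ge0}h_j\|\mu-\nu\|_j,\tag{3.1}$$
$$\mathbb E_\xi\|\mu-\nu\|_j\le 2d\,h_j^{-1}W(\mu,\nu).\tag{3.2}$$
For (3.1), use Kantorovich duality and write the test function as a telescoping sum of functions constant on cells. For (3.2), note that $\mathcal D_j$ separates $x$ and $y$ with probability at most $d(2^j|x-y|)^s$.

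By (3.1), $\mathbb E W(\hat S_k,\mu_k)\le K\sum_jh_j\min\{2,(KN_j/k)^{1/2}\}$. Hence
$$\mathbb E W(\hat S_k,\mu_k)\le C\begin{cases}k^{-1/2},&D<2,\\ k^{-1/2}\log(2k),&D=2,\\ k^{-1/D},&D>2.\end{cases}\tag{3.3}$$
For $u<v$, the measure $S_v$ is a mixture that gives weight $u/v$ to $S_u$, so $W(S_u,S_v)\le K(1-u/v)$. The first two moments of $v_m$ then give
$$\mathbb E\,W(\mu_m,S_{m/n})^2\le 3K^2/m .\tag{3.4}$$

## 4 Theoretical results

For $D>2$, the bound (3.3) balances a bias of order $(k/n)^\beta$ at
$$k_n=n^{D\beta/(D\beta+1)},\qquad e_n=k_n^{-1/D}=n^{-1/(D+1/\beta)} .$$
The rate $e_n$ is minimax for estimating $S$ over $\mathcal P_\beta$, as we check in Appendix B. Define
$$\varrho(k,b)=\min\big\{k^{-1/D},\,(b\,k^{-\beta_c})^{1/D}\big\},$$
$$\varepsilon^*=\max\Big\{m^{-1/\omega},\ n^{-1/D},\ \max_{m\le k\le n}\varrho\big(k,B(k/n)\big)\Big\}.$$
Finally, let $\psi(m)=m^{-1/\omega}$ if $D\neq4$, and $\psi(m)=m^{-1/2}\log^2(2m)$ if $D=4$.

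**Theorem 4.1.** *Let $1\le m<n$ and let $B$ be nondecreasing.*

1. *If $D\le2$, then $cm^{-1/2}\le\mathcal R_n(m,B)\le Cm^{-1/2}$, with an extra factor $\log(2m)$ on the right when $D=2$.*

2. *If $D>2$, then*
$$c(\log n)^{-2}\varepsilon^*\le\mathcal R_n(m,B)\le C(\log n)^2\varepsilon^* .$$

3. *If $D>2$, $B(u)=Lu^\beta$ with $\beta>\beta_c$, and $m\le k_n$, then*
$$c\,(m^{-1/\omega}+e_n)\le\mathcal R_n(m,B)\le C\,(\psi(m)+e_n).$$

*The upper bounds are attained by a ball that does not depend on $B$.*

The proof is in Appendix A.

**Remark 4.2.** Let $D>2$. The bound (3.3), applied at level $m/n$, gives a radius of order $m^{-1/D}$. Part 3 shows that the observations below that level reduce it to $e_n$ as soon as $\psi(m)\le e_n$, although their bias is unknown. If instead $\beta\le\beta_c$ and $m\le k_n$, then
$$\varepsilon^*\asymp m^{-1/\omega}+e_n\,(k_n/m)^{(\beta_c-\beta)/D}.$$
So for $\beta<\beta_c$, reducing $m$ below $k_n$ by a power of $n$ enlarges the radius by a power of $n$.

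**Remark 4.3.** The exponent $\beta_c$ has an informal explanation. With $k\ll\varepsilon^{-D}$ observations, a disturbance at resolution $\varepsilon$ shows only through angles that fall in the same cell. As many coincidences are produced by gathering a fraction $k\varepsilon^D$ of the mass into atoms of size $1/k$. This mass must travel a distance $k^{-1/D}$, at total cost $\varepsilon^Dk^{\beta_c}$. If a bias of that size is allowed at level $k/n$, the two situations cannot be told apart.

We now turn to $S$ itself. For $D>2$, put
$$\kappa=\max\Big\{D+\frac1\beta,\ \ \omega+\frac1{\beta_0},\ \ \frac1{\beta_0}+\frac{D-\beta/\beta_0}{\beta_c}\Big\}.\tag{4.1}$$

**Theorem 4.4.** *Let $\beta\ge\beta_0>0$.*

1. *If $D\le2$, then $cn^{-1/(2+1/\beta_0)}\le\mathcal H_n(\beta_0,\beta)\le Cn^{-1/(2+1/\beta_0)}$, with an extra factor $\log n$ on the right when $D=2$.*

2. *If $D>2$, then*
$$c(\log n)^{-2}n^{-1/\kappa}\le\mathcal H_n(\beta_0,\beta)\le C(\log n)^3n^{-1/\kappa}.$$

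3. *If $D>2$, $\beta>\beta_c$ and $1/\beta_0-1/\beta\le D-\omega$, the last inequality being strict when $D=4$, then*
$$ce_n\le\mathcal H_n(\beta_0,\beta)\le Ce_n .$$

*One honest ball, which depends on $(\beta_0,L)$ but not on $\beta$, attains these upper bounds.*

The proof is in Appendix B.

**Remark 4.5.** The third entry in (4.1) exceeds the first by $(1/\beta_0-1/\beta)(1-\beta/\beta_c)$. For $\beta>\beta_0$, the estimation rate is therefore attainable up to logarithms exactly when
$$D>2,\qquad\beta\ge\beta_c,\qquad 1/\beta_0-1/\beta\le\min\{D-2,D/2\}.$$
With $s=1$ this is the criterion in the abstract. For $d\ge5$, the prior bound $\beta_0=2/(d-1)$ already permits adaptation to every $\beta>\beta_c$. In dimensions two and three, adaptation becomes possible in the stronger metrics with $s<(d-1)/2$.

In applications the margins are usually standardized by ranks. Suppose that $\mathbf X$ has unknown continuous margins $F_l$, and let $\mathbf V$ have coordinates $V_l=1/(1-F_l(X_l))$. In the next theorem $S_u$ refers to $\mathbf V$.

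**Theorem 4.6.** *Let $d\ge4$ and $s=1$, use the maximum norm, and let $1\le m<n$. There is a randomized ball, based on the coordinatewise ranks of $3n$ iid observations, that covers $S_{m/n}$ with probability at least $1-\gamma$ for every law with continuous margins. Its expected radius is at most $Ce_n$ whenever the law of $\mathbf V$ is in $\mathcal P_\beta$ with $\beta>\beta_c$, and $m\ge k_n^{a}$ for a fixed $a>2(d-1)/(3d-5)$.*

The bound on $a$ is less than one for all $d\ge4$. We do not claim that it is optimal. The proof is in Appendix C.

## 5 Threshold certification

Let $D>2$. The procedure uses the training half to predict the angular distribution of the most extreme observations. It then tests the prediction on the validation half, at all resolutions.

For $x>0$, let $\langle x\rangle$ be the smallest element of $\mathcal K=\{m,2m,4m,\dots\}$ that is at least $x$. Steps 1–3 are carried out for each pair of integers $i,j\ge0$ such that
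$$k^\circ=\langle4^iN_j\rangle<n .$$
Here $j$ is the resolution and $2^{-i}$ is the intended accuracy in $\|\cdot\|_j$.

**Step 1: the prediction.** For $Q\in\mathcal D_j$ and $k\in\mathcal K$ with $k\le k^\circ$, put
$$\hat x_k=\big(\hat S_k(Q)+1/N_j\big)^{1/2},\qquad \delta_k^2=\frac2k\log\frac{ek^\circ}k .$$
Set $y_{k^\circ}=\hat x_{k^\circ}$. For $k=k^\circ/2,\dots,m$, let $y_k$ be the point of $[\hat x_k-2\delta_k,\hat x_k+2\delta_k]$ nearest to $y_{2k}$. Define $q(Q)=y_m^2-1/N_j$. This is nonnegative, because each $y_k$ lies between $y_{2k}$ and $\hat x_k$.

**Step 2: the weights.** Let $Q^t$ be the cell of $\mathcal D_{j-t}$ that contains $Q$, and let $k(t)=\langle(i+1)N_{j-t}\rangle\le k^\circ$. Put
$$w(Q)=q(Q)+\frac1{N_j}+\sum_{t=1}^j\frac{\hat S_{k(t)}(Q^t)}{t^2N_t},\qquad \bar w=\sum_{Q\in\mathcal D_j}w(Q).\tag{5.1}$$
Thus the more extreme an observation is, the wider the region over which it spreads weight. This is the feature that leads to the exponent $\beta_c$.

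**Step 3: the test.** Let $\Theta^*_1,\dots,\Theta^*_M$ be the angles of the validation observations whose radius exceeds the $(m+1)$th largest training radius. Let $j_m$ be the largest $j$ with $N_j\le m^2$, and put
$$\gamma_j=\frac\gamma{10}\big\{(1+j)^{-2}+(1+|j-j_m|)^{-2}\big\},$$
so that $\sum_j\gamma_j\le\gamma/2$. Call the pair $(i,j)$ *admissible* if $k^\circ<n$ and $128\cdot4^i\sqrt{KN_j}\le\gamma_jM$. For an admissible pair compute
$$T_{ij}=\frac1{M(M-1)}\sum_{a\ne b}\sum_{Q\in\mathcal D_j}\frac{(\mathbf 1_Q(\Theta_a^*)-q(Q))(\mathbf 1_Q(\Theta_b^*)-q(Q))}{w(Q)},$$
$$A_{ij}=\big(\bar w\max\{2T_{ij},4^{-i}\}\big)^{1/2}.$$

**Step 4: the ball.** Choose a probability measure $\tilde S$ such that $\|\tilde S-q\|_j\le A_{ij}$ for every admissible pair and its prediction $q$. This is a finite linear program. If it is infeasible, take $\tilde S=\hat S_m$. With $A_j=\min(\{1\}\cup\{A_{ij}:(i,j)\text{ admissible}\})$, put
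$$\tilde r=2K\sum_{j\ge0}h_jA_j+K\sqrt{6/(\gamma m)} .\tag{5.2}$$

Adding $L(m/n)^{\beta_0}$ to the radius gives an honest ball for $S$. On the event that an honest ball covers $S$, every probability measure $S^\dagger$ satisfies
$$W(S^\dagger,S)\le W(S^\dagger,\tilde S)+\tilde r\le W(S^\dagger,S)+2\tilde r .$$
The middle term is observable. It is therefore a valid error bound for any estimate, including one whose threshold was chosen by eye. On the same event, the threshold $\hat k$ that minimizes $W(\hat S_k,\tilde S)$ satisfies
$$W(\hat S_{\hat k},S)\le\min_kW(\hat S_k,S)+2\tilde r .$$
Conversely, any estimate with a valid error bound defines a ball, so the lower bounds of Section 4 apply to it.

## 6 Illustration

In this section $s=1$ and $d\ge4$.

### 6.1 Bias of order $u$

For $\beta=1$, the table gives the smallest order of $m$ at which the radius can still be $O(e_n)$. It also gives the weakest prior bound $\beta_0$ that allows this radius for $S$.

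| $d$ | $e_n$ | $k_n$ | smallest $m$ | smallest $\beta_0$ |
|---|---|---|---|---|
| 4 | $n^{-1/4}$ | $n^{3/4}$ | $n^{1/2}$ | $1/2$ |
| 6 | $n^{-1/6}$ | $n^{5/6}$ | $n^{5/12}$ | $2/7$ |
| 11 | $n^{-1/11}$ | $n^{10/11}$ | $n^{5/11}$ | $1/6$ |

### 6.2 Max-stable distributions

Use the maximum norm. A max-stable vector with unit Fréchet margins, such as the logistic model, can be written as a coordinatewise maximum $c_0\max_iY_i/\Gamma_i$ (de Haan, 1984). Here the $\Gamma_i$ are the points of a unit Poisson process and the $Y_i$ are iid from $S$.

Then $R=c_0/\Gamma_1$ and $|\Theta-Y_1|\le\Gamma_1/\Gamma_2$. With $1-e^{-t}=u$, it follows that
$$W(S_u,S)\le\mathbb E\min\{1,t/(\Gamma_2-\Gamma_1)\}=O(u\log(1/u)),\qquad u\to0.$$
Every such law lies in $\mathcal P_\beta$ for each $\beta<1$ and a suitable $L$. It is therefore on the favourable side of $\beta_c$.

### 6.3 A bias that distance covariance does not see

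Take a grid of spacing of order $\delta$ on a patch of the sphere, and divide it into $G\asymp\delta^{-(d-1)}$ groups of $2^{d-1}$ adjacent points. In a first model, $R$ is Pareto and $\Theta$ is independent of $R$ and uniform on the grid. For a second model, select one point of each group at random. Move each angle with $U\le k/(2n)$ to the selected point of its group. The second model has $W(S_{k/n},S)\asymp\delta$.

Let $T^0$ and $T$ be the statistics of Wan and Davis for $(\log R,\Theta)$, computed from the $k$ largest observations in the two models. Their square roots are norms of averages that are linear in $\phi(\Theta_i)$, where $\phi$ is a Hilbert space embedding and $\|\phi(x)-\phi(y)\|^2$ is the Euclidean distance (Lyons, 2013).

The moves change each $\phi(\Theta_i)$ by a vector of squared norm $O(\delta)$. Given the radii and the group labels, these changes are centred, and changes in different groups are independent. Averaging also over the selected points,
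$$k\,\mathbb E\big(\sqrt T-\sqrt{T^0}\big)^2\le Ck\delta(1/k+1/G)\le C(\delta+k\delta^d).$$
If $k^{-1/(d-1)}\ll\delta\ll k^{-1/d}$, the normalized statistic is asymptotically unchanged, although the bias dominates the sampling error.

## 7 Discussion

A test of independence between radius and angle can certify a threshold, provided that testing is easier than estimation ($D>2$) and the bias decays fast enough. For $S$ itself some prior information is unavoidable. Proposition A.4 with $k=1$ shows that a ball covering $S$ under all regularly varying laws cannot shrink.

Several questions remain open. We have not determined the logarithmic factors when $\beta\le\beta_c$ or $D\in\{2,4\}$, nor the best range of levels when the margins are unknown. The constants in Section 5 were chosen to simplify the proofs and would need calibration in practice; we report no numerical experiments. Finally, the analysis is for independent observations. In a time series, clusters of extremes can create the coincidences that $T_{ij}$ counts.

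## References

[1] Honest confidence sets for the tail index under second-order bias of unknown exponent (2026). arXiv:2612.08077.

Belzile, L. R. and Davison, A. C. (2026). Choosing the threshold in extreme value analysis. arXiv:2606.28540.

Boucheron, S. and Thomas, M. (2015). Tail index estimation, concentration and adaptivity. *Electron. J. Stat.* 9.

Canonne, C., Jain, A., Kamath, G. and Li, J. (2022). The price of tolerance in distribution testing. *COLT*.

Carpentier, A. and Kim, A. K. H. (2014). Adaptive confidence intervals for the tail coefficient in a wide second order class of Pareto models. *Electron. J. Stat.* 8.

Clémençon, S., Jalalzai, H., Lhaut, S., Sabourin, A. and Segers, J. (2023). Concentration bounds for the empirical angular measure with statistical learning applications. *Bernoulli* 29.

de Haan, L. (1984). A spectral representation for max-stable processes. *Ann. Probab.* 12.

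Deo, N. and Randrianarisoa, T. (2023). On adaptive confidence sets for the Wasserstein distances. *Bernoulli* 29.

Diakonikolas, I. and Kane, D. (2016). A new approach for testing properties of discrete distributions. *FOCS*.

Do Ba, K., Nguyen, H. L., Nguyen, H. N. and Rubinfeld, R. (2011). Sublinear time algorithms for earth mover's distance. *Theory Comput. Syst.* 48.

Einmahl, J. H. J., Yang, F. and Zhou, C. (2021). Testing the multivariate regular variation model. *J. Bus. Econom. Statist.* 39.

Indyk, P. and Thaper, N. (2003). Fast image retrieval via embeddings. *Workshop on Statistical and Computational Theories of Vision*.

Juditsky, A. and Lambert-Lacroix, S. (2003). Nonparametric confidence set estimation. *Math. Methods Statist.* 12.

Kania, L., Manole, T., Wasserman, L. and Balakrishnan, S. (2025). Testing imprecise hypotheses. arXiv:2510.20717.

Lederer, J., Sabourin, A. and Taheri, M. (2025). Adaptive tail index estimation: minimal assumptions and non-asymptotic guarantees. arXiv:2505.22371.

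Lepski, O. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Lyons, R. (2013). Distance covariance in metric spaces. *Ann. Probab.* 41.

Niles-Weed, J. and Rigollet, P. (2022). Estimation of Wasserstein distances in the spiked transport model. *Bernoulli* 28.

Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory* 54.

Resnick, S. I. (2007). *Heavy-Tail Phenomena*. Springer.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* 34.

Wan, P. and Davis, R. A. (2019). Threshold selection for multivariate heavy-tailed data. *Extremes* 22. arXiv:1707.00464.

Weed, J. and Bach, F. (2019). Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli* 25.

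Zhang, X., Blanchet, J., Marzouk, Y., Nguyen, V. A. and Wang, S. (2023). Wasserstein-based minimax estimation of dependence in multivariate regularly varying extremes. arXiv:2312.09862.

## Appendix A: Proof of Theorem 4.1

### Upper bounds

In Lemmas A.1 and A.2 and Proposition A.3 we assume $D>2$, and the constants do not depend on $\gamma$. For $k\in\mathcal K$ with $k<n$, put $b_k=\mathbb E W(\mu_k,\mu_m)$, so that $b_m=0$. For a pair $(i,j)$ with $k^\circ<n$, define
$$\chi^2=\sum_{Q\in\mathcal D_j}\frac{(\mu_m(Q)-q(Q))^2}{w(Q)},$$
$$V_{ij}=4^{-i}+\frac{\sqrt{N_j}}{h_j}\sum_{k\in\mathcal K,\,k\le k^\circ}\delta_kb_k+\sum_{t=1}^j\frac{t^2N_t}{h_{j-t}}\,b_{k(t)} .\tag{A.1}$$

For a cell $Q$, let $Z_k(Q)=|\hat S_k(Q)^{1/2}-\mu_k(Q)^{1/2}|$. Kullback–Leibler divergence dominates squared Hellinger distance. Chernoff's bound, applied given $v_k$ and $\xi$, therefore yields
$$\mathbb P(Z_k(Q)^2>x\mid\xi)\le2e^{-kx},\qquad x>0.\tag{A.2}$$
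Below, expectations that concern a single cell are conditional on $\xi$.

**Lemma A.1.** *We have $\mathbb E\chi^2\le CV_{ij}$ and $\mathbb E\bar w\le C(1+V_{ij})$.*

*Proof.* Write $N=N_j$.

*The prediction error.* Fix $Q$, and put
$$x_k=(\mu_k(Q)+1/N)^{1/2},\qquad \zeta=\max_{k\le k^\circ}(|\hat x_k-x_k|-\delta_k)_+ ,$$
where $k$ runs through $\mathcal K$. Since $|\hat x_k-x_k|\le Z_k(Q)$, (A.2) gives
$$\mathbb E\zeta^2\le\sum_{k\le k^\circ}\frac2ke^{-k\delta_k^2}\le\frac1{k^\circ}.$$

Let $k'$ be the largest $k\le k^\circ$ such that $|x_l-x_m|\le\delta_l$ for all $l\le k$ in $\mathcal K$. Then $|y_{k'}-x_m|\le4\delta_{k'}+\zeta$. For $l<k'$, the point $x_m$ is within $\zeta$ of the interval onto which $y_{2l}$ is projected, so $|y_l-x_m|\le\max\{|y_{2l}-x_m|,\zeta\}$. It follows that
$$|y_m-x_m|\le4\delta_{k'}+\zeta .$$
If $k'=k^\circ$, then $\delta_{k'}^2=2/k^\circ$. Otherwise $k=2k'$ satisfies $|x_k-x_m|>\delta_k$, and
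$$\delta_{k'}^2\le4\delta_k^2\le4\delta_k|x_k-x_m|\le4\delta_k\sqrt N\,|\mu_k(Q)-\mu_m(Q)| .$$
Put $H^2=\sum_Q(y_m-x_m)^2$. Summing over cells, and using (3.2) and $N/k^\circ\le4^{-i}$, we obtain
$$\mathbb EH^2\le CV_{ij}.\tag{A.3}$$
Moreover $\bar w\le\sum_Qy_m^2+2K\le2H^2+2(1+K)+2K$, which proves the second claim.

*Cells with enough weight.* Put $\lambda_t=16t^2N_t$. Recall that $w(Q)\ge y_m^2\ge1/N$. If $\mu_m(Q)\le\lambda_1w(Q)$, then
$$\frac{(\mu_m(Q)-q(Q))^2}{w(Q)}\le\frac{2(x_m^2+y_m^2)(x_m-y_m)^2}{w(Q)}\le2(\lambda_1+2)(x_m-y_m)^2 .$$
These cells contribute at most $CH^2$ to $\chi^2$.

*The other cells.* Since $\mu_m(Q)/w(Q)\le N$, every other cell belongs to
$$\mathcal E_t=\{Q:\lambda_t<\mu_m(Q)/w(Q)\le\lambda_{t+1}\}$$
for some $1\le t\le j$. It has $0\le q(Q)<\mu_m(Q)$, so it contributes at most $\lambda_{t+1}\mu_m(Q)$.

Fix $t$ and write $k=k(t)$. The cells with $\mu_k(Q^t)\le\mu_m(Q^t)/2$ have total $\mu_m$-mass at most $2\|\mu_k-\mu_m\|_{j-t}$. Any remaining $Q\in\mathcal E_t$ has $\mu_k(Q^t)>\mu_m(Q)/2$. On the other hand, (5.1) gives
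$$\hat S_k(Q^t)\le t^2N_tw(Q)<\mu_m(Q)/16 .$$
Consequently $Z=Z_k(Q^t)$ satisfies
$$8Z^2\ge\mu_m(Q)>\lambda_t/N .$$
Put $x=\lambda_t/(8N)$, so that $kx\ge2t^2(i+1)$. By (A.2),
$$\mathbb E\big[8Z^2\mathbf 1\{Z^2>x\}\big]\le16(x+1/k)e^{-kx}\le\frac{4\lambda_t}Ne^{-2t^2}4^{-i}.$$
Summing over at most $KN$ cells and using (3.2), we get
$$\mathbb E\sum_{Q\in\mathcal E_t}\mu_m(Q)\le\frac{4d\,b_{k(t)}}{h_{j-t}}+4K\lambda_te^{-2t^2}4^{-i}.$$
Multiply by $\lambda_{t+1}\le Ct^2N_t$ and sum over $t$. The series $\sum_t\lambda_t\lambda_{t+1}e^{-2t^2}$ converges, so the total is at most $CV_{ij}$. With (A.3) this proves the lemma. ∎

Let $I_j$ be the nonrandom set of $i\ge0$ such that $\langle4^iN_j\rangle<n$ and
$$256\cdot4^i\sqrt{KN_j}\le\gamma_jm .\tag{A.4}$$

**Lemma A.2.** *Under every law in $\mathcal P$, the ball (5.2) covers $S_{m/n}$ with probability at least $1-\gamma$, and*
$$\mathbb E\tilde r\le C(\gamma m)^{-1/2}+C\sum_{j\ge0}h_j\min\Big\{1,\inf_{i\in I_j}\sqrt{V_{ij}}\Big\}.\tag{A.5}$$

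*Proof.* Condition on the training half, $\xi$ and $M$. The $\Theta_a^*$ are then iid from $\mu_m$. Fix an admissible pair. Let $g$ and $\Sigma$ be the mean and covariance matrix of the vector $\big((\mathbf 1_Q(\Theta_1^*)-q(Q))/\sqrt{w(Q)}\big)_Q$. The U-statistic $T_{ij}$ has mean $g^\top g=\chi^2$ and variance
$$\frac4Mg^\top\Sigma g+\frac2{M(M-1)}\operatorname{tr}\Sigma^2 .$$
We have $0\preceq\Sigma\preceq\operatorname{diag}(\mu_m(Q)/w(Q))$. Since $q\le w$ and $w\ge1/N_j$,
$$(\operatorname{tr}\Sigma^2)^{1/2}\le\Big(\sum_Q\frac{q^2}{w^2}\Big)^{1/2}+\Big(\sum_Q\frac{(\mu_m-q)^2}{w^2}\Big)^{1/2}\le\sqrt{KN_j}\,(1+\chi).$$
With $\tau=\sqrt{KN_j}/M$, it follows that
$$\operatorname{Var}T_{ij}\le4\tau(1+\chi)\chi^2+4\tau^2(1+\chi)^2 .\tag{A.6}$$

If $\chi^2>4^{-i}$, then $u=\tau(1+\chi)/\chi^2\le2\cdot4^i\tau\le1$. Chebyshev's inequality gives
$$\mathbb P(T_{ij}<\chi^2/2)\le16(u+u^2)\le64\cdot4^i\tau .$$
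For fixed $j$, these bounds sum over the admissible $i$ to at most $\gamma_j$. So with probability at least $1-\gamma/2$, every admissible pair satisfies $\chi^2\le\max\{2T_{ij},4^{-i}\}$.

On this event the Cauchy–Schwarz inequality gives $\|\mu_m-q\|_j\le\sqrt{\bar w}\,\chi\le A_{ij}$. The linear program is then feasible, and $\|\tilde S-\mu_m\|_j\le2A_j$ for all $j$. Coverage follows from (3.1) and (3.4).

For the radius, (A.6) and $\tau\le4^{-i}$ bound the conditional mean of $|T_{ij}|$ by
$$2\chi^2+3\tau(1+\chi)\le C(\chi^2+4^{-i}).$$
Given $v_m$, the count $M$ is binomial$(n,v_m)$. Hence $\mathbb EM\ge m$ and $\operatorname{Var}M\le2(m+1)$, so $\mathbb P(M<m/2)\le16/m$. If $M\ge m/2$, every pair with $i\in I_j$ is admissible. For such a pair, Lemma A.1 and the Cauchy–Schwarz inequality give
$$\mathbb EA_j\le16/m+C\sqrt{(1+V_{ij})V_{ij}} .$$
Since also $A_j\le1$, (A.5) follows. ∎

**Proposition A.3.** *Let $\varepsilon^{-D}\le n/2$ and $\beta_c\le\vartheta\le1$. Suppose that $b_m=0$ and*
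$$b_k\le C_0\,\varepsilon\,(k\varepsilon^D)^\vartheta\qquad\text{for all }k\in\mathcal K\text{ with }k<2\varepsilon^{-D}.\tag{A.7}$$
*Then the right side of (A.5) is at most $C(\gamma^{-1/2}\psi(m)+\Lambda\varepsilon)$. Here $\Lambda=1$ if $\vartheta>\beta_c$, $\Lambda=(\log n)^{3/2}$ if $\vartheta=\beta_c$, and $C$ may depend on $C_0$ and $\vartheta$.*

*Proof.* The terms with $h_j<\varepsilon$ sum to at most $C\varepsilon$. For any other $j$, put
$$z=h_j/\varepsilon\ge1,\qquad f_j=\big(\sqrt{N_j}/(\gamma_jm)\big)^{1/2}.$$
Take the largest $i\ge0$ that satisfies (A.4) and $4^i\le z^D$. If there is none, then $1\le Cf_j$. Otherwise $4^iN_j\le\varepsilon^{-D}$, so $i\in I_j$. We bound the three terms of (A.1) in turn. We use throughout that either $\langle x\rangle=m$, in which case $b_{\langle x\rangle}=0$, or $\langle x\rangle<2x$.

The first term is at most $4z^{-D}+Cf_j^2$, by the maximality of $i$.

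The second term vanishes if $k^\circ=m$. Otherwise $k^\circ<2\varepsilon^{-D}$. Because $\vartheta>1/2$, the sum is bounded by a multiple of the bound on its last summand:
$$\sum_{k\le k^\circ}\delta_kb_k\le C\varepsilon(k^\circ)^{-1/2}(k^\circ\varepsilon^D)^\vartheta\le C\varepsilon^{1+D/2}.$$
The second term is thus at most $Cz^{-1-D/2}$.

For the third term, note that $h_{j-t}=h_jN_t^{1/D}$ and $N_{j-t}\varepsilon^D=z^{-D}/N_t$. It is therefore at most
$$C(i+1)z^{-1-D\vartheta}\sum_{t=1}^jt^2N_t^{\beta_c-\vartheta}\le C\Lambda^2z^{-1-D/2}.$$
Here we used $i+1\le C(1+\log z)$, $\vartheta>1/2$ and $j\le C\log n$.

In all cases, the $j$th summand in (A.5) is at most
$$C\Lambda\varepsilon z^{1/2-D/4}+Ch_j\min\{1,f_j\}.$$
Since $D>2$, the first parts sum to at most $C\Lambda\varepsilon$. Since $h_{j_m}\asymp m^{-2/D}$, the second parts sum to at most
$$Cm^{-2/D}+Cm^{-1/2}\sum_{j\le j_m}h_j^{1-D/4}\gamma_j^{-1/2}\le C\gamma^{-1/2}\psi(m).$$
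The last step uses the first term of $\gamma_j$ when $D\le4$, and the second when $D>4$. ∎

*Proof of the upper bounds in Theorem 4.1.* For part 1, centre the ball at $\hat S_m$ and use (3.3), (3.4) and Markov's inequality.

For part 2, take $\varepsilon=8^{1/D}\varepsilon^*$, and let $k\in\mathcal K$ with $k<2\varepsilon^{-D}$. Then $2k\le n$ and $(2k)^{-1/D}>\varepsilon^*$. The definition of $\varepsilon^*$ forces $B(2k/n)\le(\varepsilon^*)^D(2k)^{\beta_c}$. Also
$$\mathbb P(v_k>2k/n)\le e^{-k/4}\le Cm^{-2}\le C\varepsilon^D .$$
Since $v_m\le v_k$, we obtain
$$b_k\le2B(2k/n)+Ke^{-k/4}\le C\varepsilon^Dk^{\beta_c}.$$
This is (A.7) with $\vartheta=\beta_c$.

For part 3, we have
$$b_k\le2L\,\mathbb Ev_k^\beta\le C(k/n)^\beta=Ce_n(k/k_n)^\beta .$$
So (A.7) holds with $\varepsilon=2e_n$ and $\vartheta=\min\{\beta,1\}>\beta_c$. This argument applies to every $m<n$. ∎

### Lower bounds

Let $\mathcal F_k(b)$ be the set of laws of the following form. The radius is standard Pareto. Given $U$, the angle has law $\nu$ if $U\le k/n$ and law $\nu_0$ otherwise, where $W(\nu,\nu_0)\le b$. We call $\{U\le k/n\}$ the top layer.

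These laws are regularly varying, and $S_u=S=\nu$ for $u\le k/n$. Convexity of $W$ gives
$$\mathcal F_k(B(k/n))\subset\mathcal P(B).\tag{A.8}$$

**Proposition A.4.** *Let $1\le k\le n$ and $0\le b\le b_0\le\infty$. Suppose that a ball covers $\nu$ with probability at least $3/4$ under every law in $\mathcal F_k(b_0)$. Then $r=\sup_{\mathcal F_k(b)}\mathbb E\tilde r$ satisfies $r\ge c\,(b_0\wedge k^{-1/2})$. If $D>2$, then also*
$$r\ge c\max\Big\{n^{-1/D},\ \ b\wedge k^{-1/D},\ \ b_0\wedge k^{-2/D},\ \ b_0\wedge\frac{\varrho(k,b)}{\log^2(2k)}\Big\}.$$

*Proof.* In each step we may assume that the bound to be proved is positive.

*Step 1: reduction to testing.* Fix $\nu_0$. Let $\mathcal A_0$ and $\mathcal A_1$ be sets of measures within distance $b$ and $b_0$ of $\nu_0$, respectively, and at distance at least $\varepsilon$ from each other. Suppose that two priors on $\nu$ satisfy $\Pi_0(\mathcal A_0)\ge0.95$ and $\Pi_1(\mathcal A_1)\ge0.95$. Suppose also that the resulting laws of the data are within $0.1$ in total variation.

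Condition each prior on its set. The laws of the data are then within $0.2$. Under the first, the ball meets $\mathcal A_0$ with probability at least $0.75$, and $\mathcal A_1$ with probability at least $0.55$. When it meets both, $\tilde r\ge\varepsilon/2$. Hence $r\ge0.15\,\varepsilon$.

Apply this to $\nu=\nu_0=(\frac12,\frac12)$ and $\nu=(\frac12+t,\frac12-t)$ on two fixed points, with $t=c(b_0\wedge k^{-1/2})$. The Kullback–Leibler divergence between the two samples is at most $8kt^2$. Pinsker's inequality gives the first claim.

From now on $D>2$. Identify a patch of $\mathbb S$ with $[0,1]^{d-1}$ by a bi-Lipschitz map. For integers $a<a'$, consider the grid of centres of the dyadic cubes of side $2^{-a'}$. The dyadic cubes of side $2^{-a}$ divide it into $G=N_a$ groups of $J=N_{a'-a}$ points. Let $\nu_0$ be uniform on the grid.

Each $\nu$ below gives mass exactly $1/G$ to each group $g$, and distributes it by a probability vector $\pi_g$. Writing TV for total variation distance, two such measures satisfy
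$$ch_{a'}\operatorname{TV}(\nu,\nu')\le W(\nu,\nu')\le Ch_a\operatorname{TV}(\nu,\nu').\tag{A.9}$$
The joint law of the radii, the group labels and the angles outside the top layer does not depend on the $\pi_g$. The number $n_g$ of top-layer observations in group $g$ is binomial with mean $2k/G$.

*Step 2: the bounds $b\wedge k^{-1/D}$ and $n^{-1/D}$.* Take the smallest $a$ with $G\ge100k$ and $Ch_a\le b$, and let $a'=a+1$. Let the $\pi_g$ be independent point masses at uniformly chosen points.

Given the data, form $\nu'$ from $\nu$ by redrawing $\pi_g$ in every group with $n_g=0$. Then (data, $\nu'$) has the same law as (data, $\nu$). So the ball covers both measures with probability at least $1/2$.

With probability at least $0.96$, at least half of the groups are redrawn. Each redrawn group changes with probability at least $1/2$. Thus $\operatorname{TV}(\nu,\nu')\ge1/8$ with probability at least $0.9$, and (A.9) gives $r\ge ch_a\ge c(b\wedge k^{-1/D})$.

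The same argument, with $G\ge100n$ and with $\nu$ used in both layers, gives $r\ge cn^{-1/D}$.

*Step 3: Dirichlet priors.* Take the smallest $a$ with $G\ge400k$, so that $h_a\asymp k^{-1/D}$. For $z>0$, let $\mathrm{Dir}_z$ be the Dirichlet law on $J$ points with all parameters equal to $1/(Jz)$. Let $\mathrm{Dir}_0$ be the point mass at the uniform vector.

Under $\Pi_e$, $e=0,1$, draw the $z_g$ independently from a law $\sigma_e$, and then draw $\pi_g$ from $\mathrm{Dir}_{z_g}$. Suppose that
$$\sigma_0\{0\}\ge1-\eta,\qquad\sigma_1\{1/J\}\ge1-\eta,\qquad\eta\le c_1\min\{1,b/h_a\},\qquad h_{a'}\le c_1b_0,\tag{A.10}$$
where $c_1$ is a small constant. Among the measures just described, put
$$\mathcal A_0=\{\operatorname{TV}(\nu,\nu_0)\le\tfrac1{16},\ W(\nu,\nu_0)\le b\},\qquad \mathcal A_1=\{\operatorname{TV}(\nu,\nu_0)\ge\tfrac18,\ W(\nu,\nu_0)\le b_0\}.$$
By (A.9), these sets are at distance at least $ch_{a'}$.

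Under $\Pi_0$ we have $\mathbb E\operatorname{TV}(\nu,\nu_0)\le\eta$. Markov's inequality and (A.9) give $\Pi_0(\mathcal A_0)\ge0.95$.

Under $\mathrm{Dir}_{1/J}$, the mean total variation distance from the uniform vector is
$$J\int_{1/J}^1(1-x)^{J-1}dx=(1-1/J)^J\ge1/4 .$$
So under $\Pi_1$, $\operatorname{TV}(\nu,\nu_0)$ is an average of $G\ge400$ iid variables in $[0,1]$ with mean at least $1/5$. By Hoeffding's inequality it is at least $1/8$ with probability at least $0.98$.

Under $\mathrm{Dir}_{1/J}$, the mass of a fraction $f$ of the points has variance at most $f/J$. For the dyadic partitions of the cube, we therefore have under $\Pi_1$
$$\mathbb E\|\nu-\nu_0\|_j\le2\eta+(N_j/N_{a'})^{1/2},\qquad a<j\le a',$$
while $\|\nu-\nu_0\|_j=0$ for $j\le a$. Since $D>2$, the inequality (3.1) for these partitions gives
$$\mathbb EW(\nu,\nu_0)\le C(\eta h_a+h_{a'})\le Cc_1b_0 .$$
Thus $\Pi_1(\mathcal A_1)\ge0.95$ if $c_1$ is small. By Step 1, $r\ge ch_{a'}$ whenever (A.10) holds and the two laws of the data are within $0.1$.

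*Step 4: the bound $b_0\wedge k^{-2/D}$.* Take $\sigma_0=\delta_0$, $\sigma_1=\delta_{1/J}$ and $\eta=0$. Draws from a $\mathrm{Dir}_z$ vector follow a Pólya urn. The $(l+1)$th draw is a fresh uniform point with probability $1/(1+lz)$, and otherwise copies an earlier draw. The distance between the two laws of the data is thus at most
$$\sum_g\frac1J\,\mathbb E\binom{n_g}2\le\frac{2k^2}{GJ}.$$
Choose the smallest $a'>a$ with $GJ\ge20k^2$ and $h_{a'}\le c_1b_0$. Then $h_{a'}=(GJ)^{-1/D}\ge c(b_0\wedge k^{-2/D})$.

*Step 5: the last bound.* Put $\ell=\lceil\log(2k)\rceil$. Then
$$\mathbb P\big(\max_gn_g>\ell\big)\le G(2k/G)^{\ell+1}\le2k\cdot200^{-\ell}\le0.1 .$$
It is therefore enough that $\ell$ draws from one group have the same law under the two priors.

Under $\mathrm{Dir}_z$, a given sequence of $\ell$ draws with multiplicities $\ell_1,\dots,\ell_J$ has probability
$$\frac1{P_0(z)}\prod_{x=1}^J\prod_{l=0}^{\ell_x-1}\Big(\frac1J+lz\Big),\qquad P_0(z)=\prod_{l=0}^{\ell-1}(1+lz).$$
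As a function of $z$, this belongs to the space $\mathcal V=\{P/P_0:P\text{ a polynomial of degree at most }\ell\}$. The constants also belong to $\mathcal V$.

On $I=[0,\ell^{-2}]$ we have $1\le P_0\le2$ and $0\le P_0'/P_0\le\ell^2/2$. Markov's inequality for polynomials states that $\sup_I|P'|\le2\ell^4\sup_I|P|$. Hence
$$\sup_I|f'|\le5\ell^4\sup_I|f|,\qquad f\in\mathcal V .$$
If $J\ge\ell^2$, the functional $f\mapsto f(1/J)-f(0)$ on $\mathcal V$ has norm at most $\eta=5\ell^4/J$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\sigma_+-\sigma_-$ on $I$ with $\sigma_+(I)+\sigma_-(I)\le\eta$. Taking $f=1$ shows that $\sigma_+(I)=\sigma_-(I)$. The probability measures
$$\sigma_0=\frac{\delta_0+\sigma_+}{1+\sigma_+(I)},\qquad\sigma_1=\frac{\delta_{1/J}+\sigma_-}{1+\sigma_-(I)}$$
give the same integral to every $f\in\mathcal V$, as required.

Choose the smallest $a'$ with $J\ge5\ell^4c_1^{-1}\max\{1,h_a/b\}$ and $h_{a'}\le c_1b_0$. Then (A.10) holds, and
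$$h_{a'}=h_aJ^{-1/D}\ge c\,\big(b_0\wedge\ell^{-4/D}\varrho(k,b)\big).$$
Since $4/D<2$, the proof is complete. ∎

*Proof of the lower bounds in Theorem 4.1.* If $k\ge m$, then $S_{m/n}=\nu$ on $\mathcal F_k(\infty)$. By (A.8), Proposition A.4 applies with $b_0=\infty$ and $b=B(k/n)$. The choice $k=m$ gives part 1 and the term $m^{-1/\omega}$. Maximizing over $m\le k\le n$ gives part 2. For part 3, the choice $k=\lceil k_n\rceil$ has $b\wedge k^{-1/D}\asymp e_n$. ∎

## Appendix B: Proof of Theorem 4.4

Let $m_0=\lfloor n^{\omega/(\omega+1/\beta_0)}\rfloor$, so that
$$m_0^{-1/\omega}\asymp(m_0/n)^{\beta_0}\asymp n^{-1/(\omega+1/\beta_0)} .$$

*Upper bounds.* A ball for $S_{m/n}$ becomes honest when $L(m/n)^{\beta_0}$ is added to its radius. For $D\le2$, use $m=m_0$.

For $D>2$, construct the enlarged ball for $m_0$ with error probability $\gamma/2$. Construct it also for each $m=1,2,4,\dots$ below $n$, with error probability $\gamma/(2\lceil\log_2n\rceil)$. Report the ball with the smallest radius. It is honest by the union bound.

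If $\beta>\beta_c$, the ball for $m_0$ has expected radius at most $C(\psi(m_0)+e_n)$. This gives the upper bounds in parts 2 and 3.

If $\beta\le\beta_c$, put $\varepsilon=n^{-1/\kappa}$. Let $m$ be the largest power of two not exceeding $n\varepsilon^{1/\beta_0}=\varepsilon^{-(\kappa-1/\beta_0)}$. The three entries of (4.1) give, in order,
$$n^{-1/D}\le\varepsilon,\qquad m^{-1/\omega}\le C\varepsilon,\qquad\max_{k\ge m}(k/n)^\beta k^{-\beta_c}=(m/n)^\beta m^{-\beta_c}\le C\varepsilon^D .$$
Hence $\varepsilon^*\le C\varepsilon$, and also $L(m/n)^{\beta_0}\le L\varepsilon$. Apply Theorem 4.1(2), with the dependence on the error probability given in Proposition A.3. The expected radius is at most $C(\log n)^3\varepsilon$.

*Lower bounds.* By (A.8), Proposition A.4 applies to an honest ball for any $k$, with $b_0=L(k/n)^{\beta_0}$ and $b=L(k/n)^\beta$.

The choice $k=m_0$ gives the bound $cn^{-1/(\omega+1/\beta_0)}$, which proves part 1. For $D>2$, the choice $k=\lceil k_n\rceil$ gives the bound $ce_n$, which proves part 3.

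For part 2, it remains to treat the case in which $\kappa$ equals the third entry of (4.1). Put $\varepsilon=n^{-1/\kappa}$ and $k=\lceil n\varepsilon^{1/\beta_0}\rceil$. Then
$$b_0\asymp\varepsilon,\qquad k\asymp\varepsilon^{-(D-\beta/\beta_0)/\beta_c}\le\varepsilon^{-D},\qquad bk^{-\beta_c}\asymp\varepsilon^D .$$
So $\varrho(k,b)\ge c\varepsilon$, and the last bound of Proposition A.4 completes the proof. ∎

We finally check that $e_n$ is the minimax estimation rate over $\mathcal P_\beta$ when $D>2$. By (3.3), it is attained by $\hat S_k$ with $k=\lfloor k_n\rfloor$. Conversely, by Markov's inequality an estimator with maximal risk $r$ is the centre of a ball of radius $4r$ with coverage at least $3/4$. Proposition A.4 with $k=\lceil k_n\rceil$ and $b_0=b=L(k/n)^\beta$ gives $r\ge ce_n$.

## Appendix C: Proof of Theorem 4.6

Set aside $n$ observations as an auxiliary sample $\mathcal X$. For any other observation $\mathbf X$, put $Y_l=1-F_l(X_l)$. Let $nY_l'$ be the number of auxiliary observations whose $l$th coordinate exceeds $X_l$, plus an independent uniform variable on $(0,1)$. Put $V_l'=1/Y_l'$.

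Given $\mathcal X$, the $2n$ vectors $\mathbf V'$ are iid from a law in $\mathcal P$. Denote its angular distributions by $S_u'$. We first show that
$$\mathbb EW(S_u',S_u)\le C(nu)^{-1/2}.\tag{C.1}$$
We may assume $nu\ge1$. Choose $t\le u$ so that $E=\{\min_lY_l<t\}$ has probability $u$, and put $E'=\{\min_lY_l'<t\}$.

Given $\mathcal X$, let $E''$ be the event of probability $u$ that defines $S_u'$. One of $E'$ and $E''$ contains the other, so $\mathbb P(E\triangle E''\mid\mathcal X)\le2\,\mathbb P(E\triangle E'\mid\mathcal X)$. Writing $\Theta'$ for the angle of $\mathbf V'$, we obtain
$$u\,\mathbb EW(S_u',S_u)\le\mathbb E\big[|\Theta'-\Theta|\mathbf 1_E\big]+K\,\mathbb P(E\triangle E').\tag{C.2}$$

For the first term, we have
$$|\Theta'-\Theta|\le2\min\Big\{1,\max_l|Y_l'/Y_l-1|\Big\},\qquad\mathbb E\big(|Y_l'-Y_l|\,\big|\,\mathbf X\big)\le\sqrt{Y_l/n}+1/n .$$
That term is therefore at most $C\,\mathbb E[(n\min_lY_l)^{-1/2}\mathbf 1_E]\le C\sqrt{t/n}$.

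For the second term, fix $l$. Let $Y_{(1)}\le\dots\le Y_{(n)}$ be the auxiliary values of $Y_l$, with $Y_{(0)}=0$ and $Y_{(n+1)}=1$, and let $p=\lfloor nt\rfloor$. Up to null sets,
$$\{Y_l<Y_{(p)}\}\subset\{Y_l'<t\}\subset\{Y_l<Y_{(p+1)}\}.$$
So the events $\{Y_l<t\}$ and $\{Y_l'<t\}$ differ with probability at most
$$\mathbb E|Y_{(p)}-t|+\mathbb E|Y_{(p+1)}-t|\le C\big(\sqrt{t/n}+1/n\big).$$
Summing over $l$ and substituting in (C.2) proves (C.1).

Now apply Section 5 to the vectors $\mathbf V'$ with error probability $\gamma/2$, and add $2C\gamma^{-1}m^{-1/2}$ to the radius, with $C$ as in (C.1). Lemma A.2, (C.1) and Markov's inequality give the coverage.

For the radius, apply (A.5) given $\mathcal X$. Its right side is concave in the numbers $b_k$, so by Jensen's inequality we may replace them by their means over $\mathcal X$. The variables $v_k$ for the transformed sample are independent of $\mathcal X$. By (C.1), the averaged $b_k$ therefore satisfy $b_m=0$ and
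$$b_k\le C\big\{(k/n)^\beta+m^{-1/2}\big\}.$$

Here $D=d-1$, and
$$\frac{1/D+\beta_c}{1/2+\beta_c}=\frac{2(d-1)}{3d-5}<a .$$
We can thus choose $\vartheta\in(\beta_c,\min\{\beta,1\}]$ with $a(1/2+\vartheta)\ge1/D+\vartheta$. Since $m\ge k_n^a$, it follows that $m^{-1/2}\le e_n(k/k_n)^\vartheta$ for all $k\ge m$. Hence (A.7) holds with $\varepsilon=2e_n$.

Finally, $a>2D/(3D-2)>\omega/D$, so $\psi(m)+m^{-1/2}\le Ce_n$. Proposition A.3 gives $\mathbb E\tilde r\le Ce_n$. ∎
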